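# The minimax separation for variable clustering in AI-block models

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When extremes are recorded at many sites, a natural first step is to split the sites into groups whose extremes are unrelated. This is a problem of variable clustering, and it arises for instance in the regionalisation of heavy rainfall [2]. Recent work on extremal dependence in high dimensions also covers latent factor structures [5], Hüsler–Reiss block models [10] and uniform expansions of empirical tail dependence functions [7].

Boulin, Di Bernardino, Laloë and Toulemonde [6] gave the clustering problem a precise target. In their asymptotic independence block (AI-block) model, the clusters form the finest partition of a $d$-dimensional max-stable vector into independent subvectors. The difficulty is measured by the smallest extremal correlation inside a cluster, called MECO. For $n$ independent observations, their algorithm recovers the partition with probability at least $1-8d^{-2\gamma}$ as soon as

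$$\mathrm{MECO}>72\sqrt{(1+\gamma)\ln(d)/n}. \tag{1}$$

This is Corollary 1 in the earlier, i.i.d. version of [6]. Theorem 2 of [6] extends it to block maxima of mixing processes, with a stochastic term of the same order. We know of no better published guarantee, and of no published lower bound.

In this work we determine the separation that is actually needed. For models with at most $K$ clusters, $2\le K\le d$, the minimax separation is, up to numerical constants,

$$\sqrt{\frac{\ln K}{n\ln(n/\ln K)}}+\frac{\ln d}{n}. \tag{2}$$

When $K\to\infty$ and the first term dominates, we also find the exact constant, which is $4+2\sqrt2$. In particular, on the whole class considered in [6], that is for $K=d$, exact recovery has a sharp threshold at

$$(4+2\sqrt2)\sqrt{\frac{\ln d}{n\ln(n/\ln d)}}$$

whenever $d\to\infty$ and $\ln d=o(n)$. The upper bounds are attained by a rank-based algorithm that runs in polynomial time and is told neither $K$ nor the separation.

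Thus the order in (1) is never optimal when $\ln d=o(n)$, and the loss can be a power of $n$. For bounded $K$ and $\ln d=\sqrt n$, condition (1) asks for a separation of order $n^{-1/4}$, whereas (2) is of order $n^{-1/2}$.

Several ideas come from earlier work. The logarithm in the denominator of (2) reflects the non-regularity of extreme-value models at independence. Tawn [16] found this in parametric families, where the score has a $\sqrt{n\ln n}$ normalisation; see also [14]. To replace $\ln d$ by $\ln K$ we use Novikoff's argument for the perceptron [12], together with a preservation of margins similar to that in [1]. A term $\ln(d)/n$ appears in the minimax theory of Bunea et al. [8] for $G$-block covariance models, which uses other separation metrics. The constant $4+2\sqrt2$ arises from a sum of two square roots, as does the threshold for Gaussian variable selection in [9].

We write $[\![d]\!]=\{1,\dots,d\}$, and $\wedge,\vee$ for minimum and maximum. Unless stated otherwise, $c$ and $C$ are positive numerical constants that may change from line to line.

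Section 2 recalls the model. Section 3 introduces two similarity metrics, which Section 4 combines into an algorithm. Section 5 gives the matching lower bounds. The proofs are in the Appendix.

## 2 A model for variable clustering

### 2.1 Extreme value theory

Let $\mathbf X=(X_1,\dots,X_d)$ have continuous margins $G_1,\dots,G_d$ and an extreme-value copula with stable tail dependence function $L$. Put $V_a=1-G_a(X_a)$ and $h(t)=-\ln(1-t)$. The $V_a$ are uniform on $(0,1)$, and

$$\mathbb P\{V_1>t_1,\dots,V_d>t_d\}=\exp\{-L(h(t_1),\dots,h(t_d))\}.$$

The extremal correlation $\chi(a,b)\in[0,1]$ is defined by $\mathbb P\{V_a>t,V_b>t\}=(1-t)^{2-\chi(a,b)}$. In particular $\chi(a,a)=1$. We denote by $\chi(a,S)$ and $\chi(S,S)$ the averages of $\chi$ over $\{a\}\times S$ and $S\times S$.

The extremal correlations control joint tail probabilities, without any smoothness assumption on $L$.

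**Lemma 1.** *Let $a,b,b'\in[\![d]\!]$, not necessarily distinct.*

*(i) For $s,t\in(0,1)$,*
$$\mathbb P\{V_a\le s,V_b\le t\}-st\ge(1-s)(1-t)(s\wedge t)\,\chi(a,b).$$

*(ii) For $0<s\le t\le1/2$,*
$$\mathbb P\{V_a\le s,V_b\le s,V_{b'}\le t\}\le s\min\Big\{s,\;st+2\sqrt{\chi(b,b')st}\Big\}+2s\{\chi(a,b)+\chi(a,b')\}.$$

### 2.2 AI-block models

There is a unique finest partition $\bar O=\{\bar O_k\}_k$ of $[\![d]\!]$ for which the corresponding subvectors of $\mathbf X$ are mutually independent [6, Theorem 1]. We number its clusters in increasing order of their smallest elements. The extremal correlation vanishes between different clusters, and

$$\mathrm{MECO}=\min_k\min_{a,b\in\bar O_k}\chi(a,b).$$

**Definition 1.** For $2\le K\le d$ and $\eta\in(0,1]$, let $\mathcal P(d,K,\eta)$ be the set of laws as above with at most $K$ clusters and $\mathrm{MECO}\ge\eta$. Given $n$ independent copies $\mathbf X_1,\dots,\mathbf X_n$ of $\mathbf X$, the minimax risk and the minimax separation are

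$$\mathcal R(n,d,K,\eta)=\inf_{\hat O}\sup_{\mathcal P(d,K,\eta)}\mathbb P\{\hat O\ne\bar O\},\qquad \eta^*(n,d,K)=\inf\{\eta:\mathcal R(n,d,K,\eta)\le1/4\}.$$

The first infimum runs over all estimators. The risk is nonincreasing in $\eta$. The margins are unknown and the cluster sizes are arbitrary.

## 3 Two similarity metrics

We split the observations into a first sample of even size $n_1\ge2$ and a second sample of size $n_2=n-n_1\ge1$. The first sample reduces each cluster to a small set of nearly independent variables. The second detects weak dependence on such a set.

On the first sample, let $y_{ia}=1$ if $X_{ia}$ is among the $n_1/2$ largest values of variable $a$, and $y_{ia}=-1$ otherwise. We equip $\mathbb R^{n_1}$ with the inner product $\langle y,y'\rangle=n_1^{-1}\sum_iy_iy'_i$ and its norm $\|\cdot\|$. Blomqvist's coefficient [3] is

$$\hat\beta(a,b)=\langle y_a,y_b\rangle .$$

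Its population value is $\beta(a,b)=2^{\chi(a,b)}-1$, which lies between $\chi(a,b)\ln2$ and $\chi(a,b)$.

**Definition 2.** Start from $S=\emptyset$ and go through the elements $a$ of $\bar O_k$ in increasing order. Append $a$ to $S$ whenever $\sum_{b\in S}\hat\beta(a,b)\le1/2$. The final set $\bar S_k$ is the *core* of $\bar O_k$. An *initial segment* of the core consists of its first $j$ elements, for some $j\ge1$.

**Proposition 1.** *There is a numerical constant $c_1$ with the following property. Let the law of $\mathbf X$ be in $\mathcal P(d,K,\eta)$, let $\delta\in(0,1/2]$, and suppose that $n_1\eta\ge c_1\ln(d/\delta)$. Then, with probability at least $1-\delta/2$, every initial segment $S$ of every core $\bar S_k$ satisfies:*

*(a) $|S|\le1500/\eta\le n$;*

*(b) $\sum_{b\in S}\hat\beta(a,b)\le1/2$ for all $a\notin\bar O_k$;*

*(c) $\chi(S,S)\le5|S|^{-1/2}$.*

The dimension enters the upper bound only through this proposition. It requires $\eta$ to be of order $\ln(d)/n$, rather than the square root of that quantity.

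On the second sample, let $n_2\hat V_{ia}$ be the rank of $X_{ia}$ among the values of variable $a$, the largest value having rank one. For $u\in(0,1/16]$, a nonempty set $S$ and $a\notin S$, define

$$T_u(a,S)=\frac1{n_2|S|}\sum_{i}\sum_{b\in S}\int_u^{1/4}\frac{\mathbb 1\{\hat V_{ia}\vee\hat V_{ib}\le t\}-t^2}{t^2}\,dt. \tag{3}$$

The integral equals $\{(\hat V_{ia}\vee\hat V_{ib}\vee u)^{-1}-4\}_+-(1/4-u)$. The weight $t^{-2}$ makes all dyadic scales of $t$ contribute about equally. The signal then grows like $\ln(1/u)$, and the noise only like its square root.

**Proposition 2.** *Let $S$ be a fixed set of size $j\in[\![n]\!]$ with $\chi(S,S)\le5j^{-1/2}$, and let $a\notin S$. Let $x>0$ and $u\in(0,1/16]$ satisfy $n_2u^2\ge x+5\ln n$, and put $\ell=\ln(1/u)$. Each of the following holds with probability at least $1-5e^{-x}j^{-3}$.*

*(i) If $\chi(a,S)=0$, then $T_u(a,S)\le2\sqrt{\ell x/n_2}+35u$.*

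*(ii) In all cases, $T_u(a,S)>(\ell-4)\chi(a,S)-2\sqrt{\ell x/n_2}-35u$.*

The deviation bounds do not depend on $j$, while the error probability decreases with $j$. This allows a union bound over cores of any size.

## 4 Consistent estimation of minimally separated clusters

Fix a confidence parameter $\delta\in(0,1/2]$. For integers $q\ge1$, set

$$x_q=\ln\frac{240\,q^2(1+\log_2q)^2}{\delta},\qquad u_q=\sqrt{\frac{x_q+5\ln n}{n_2}},\qquad \ell_q=\ln\frac1{u_q},\qquad \tau_q=2\sqrt{\frac{\ell_qx_q}{n_2}}+35u_q .$$

The algorithm reads the variables one at a time. It maintains the number $q$ of clusters found so far, the clusters $\hat O_1,\dots,\hat O_q$, and subsets $S_k\subseteq\hat O_k$.

**Algorithm 1** (Clustering by cores). Start with $q=0$. For $a=1,\dots,d$:

1. If $\sum_{b\in S_k}\hat\beta(a,b)>1/2$ for some $k\le q$, add $a$ to $\hat O_k$ for the first such $k$.
2. Otherwise, examine the indices $k\le q$ in order of decreasing $|S_k|$, breaking ties by index. At the first $k$ with $T_{u_q}(a,S_k)>\tau_q$, add $a$ to both $\hat O_k$ and $S_k$.
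3. If $a$ is still unassigned, increase $q$ by one and set $\hat O_q=S_q=\{a\}$.

Return $\hat O=\{\hat O_1,\dots,\hat O_q\}$.

If a value $u_q>1/16$ is ever needed, the algorithm stops with an arbitrary output. The running time is $O(nd(d+\ln n))$. The order in Step 2 matters: it prevents a small cluster from being tested against the many core variables of a large one.

We first give a finite-sample condition for exact recovery.

**Proposition 3.** *Let the law of $\mathbf X$ be in $\mathcal P(d,K,\eta)$. Suppose that $n_1\eta\ge c_1\ln(d/\delta)$, that $\ell_K\ge8$, and that*

$$\eta\Big(1-\frac4{\ell_K}\Big)\ge\frac{2\big(\sqrt{x_K}+\sqrt{x_K-\ln K}\big)}{\sqrt{n_2\ell_K}}+\frac{70u_K}{\ell_K}. \tag{4}$$

*Then Algorithm 1 returns $\bar O$ with probability at least $1-\delta$.*

For $0<\lambda<n$, write

$$\rho_n(\lambda)=\sqrt{\frac{\lambda}{n\ln(n/\lambda)}} .$$

The exact constant concerns sequences $(n,d,K)$ with $K\le d$ such that

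$$K\to\infty,\qquad \frac n{\ln d}\to\infty,\qquad\frac{\ln d}n=o\big(\rho_n(\ln K)\big). \tag{5}$$

When $K=d$, the third condition follows from the second.

**Theorem 1.** *(i) Take $n_1=2\lfloor n/4\rfloor$. There is a numerical constant $C$ such that, if $n\ge C\ln(d/\delta)$ and*

$$\eta\ge C\Big\{\rho_n\big(\ln(K/\delta)\big)+\frac{\ln(d/\delta)}n\Big\},$$

*then Algorithm 1 returns $\bar O$ with probability at least $1-\delta$ under every law in $\mathcal P(d,K,\eta)$.*

*(ii) Fix $\delta$ and $A>4+2\sqrt2$. Choose $\theta\in(0,1/2]$ with $A\sqrt{1-\theta}>4+2\sqrt2$, and take $n_1=2\lfloor\theta n/2\rfloor$. Along any sequence satisfying (5), the same conclusion eventually holds for $\eta=A\rho_n(\ln K)$.*

**Remark 1.** Taking $K=d$ and $\delta=d^{-2\gamma}$ in (i) gives the confidence level of (1), with a separation smaller by a factor of order $\sqrt{\ln(n/\ln d)}$. For fixed $K$ and $\delta$, the required separation is of order $(n\ln n)^{-1/2}$ for all dimensions with $\ln d\le\sqrt{n/\ln n}$.

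## 5 Optimality of the separation

The lower bounds use a family of bivariate laws that is asymptotically least favourable as $\varepsilon\to0$.

**Lemma 2.** *Fix $\varepsilon\in(0,1/2]$. For all small $\eta>0$ there is a bivariate max-stable law $P_\eta$ with unit Fréchet margins and extremal correlation $\eta$, which has a positive density $f_\eta$ with respect to the product $P_0$ of its margins. For each $s\in(0,1)$, these densities satisfy*

$$1-\int f_\eta^s\,dP_0\sim\frac{s(1-s)}{4(1-\varepsilon)}\,\eta^2\ln(1/\eta),\qquad\eta\to0 .$$

**Theorem 2.** *(i) There are numerical constants $c,C$ such that, for $2\le K\le d$ and $n\ge C\ln d$, we have $\mathcal R(n,d,K,\eta)>1/4$ whenever $\eta\le c\{\rho_n(\ln K)+\ln(d)/n\}$.*

*(ii) If $0<A<4+2\sqrt2$, then $\mathcal R(n,d,K,A\rho_n(\ln K))\to1$ along every sequence with $d\ge K\to\infty$ and $n/\ln K\to\infty$.*

Theorem 1 with $\delta=1/4$ and Theorem 2 together give the result announced in the Introduction.

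**Corollary 1.** *For $2\le K\le d$ and $n\ge C\ln d$,*

$$c\Big\{\rho_n(\ln K)+\frac{\ln d}n\Big\}\le\eta^*(n,d,K)\le C\Big\{\rho_n(\ln K)+\frac{\ln d}n\Big\}.$$

*Under (5), $\eta^*(n,d,K)\sim(4+2\sqrt2)\,\rho_n(\ln K)$.*

**Remark 2.** Like (1), these results concern independent observations with an extreme-value copula. We do not treat serial dependence or the bias of finite block maxima, which [6] also considers. Outside (5), we determine the order of $\eta^*$ but not its constant. Apart from $4+2\sqrt2$, the numerical constants are not optimised.

## A Proofs of main results

### A.1 Upper bounds

To bound the size of a core, we construct a vector that is positively correlated with all the sign vectors of its cluster. The perceptron argument of [12] then applies.

**Proof of Proposition 1.** Put $J=1500/\eta$, so that $J\le n$ if $c_1\ge1500$. Write $y_S=\sum_{b\in S}y_b$. When $a$ is appended to $S$, we have $\|y_S+y_a\|^2=\|y_S\|^2+2\langle y_S,y_a\rangle+1\le\|y_S\|^2+2$. Hence every initial segment satisfies

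$$\|y_S\|^2\le2|S|. \tag{6}$$

Let $\phi_a=2\cdot\mathbb 1\{V_a\le1/2\}-1$, so that $\mathbb E\phi_a\phi_b=\beta(a,b)$. Let $\hat{\mathbb E}$ denote the average over the first sample.

*Part (a).* Fix a cluster $\bar O_k$. Let $w$ minimise $\sum_{a,b}w_aw_b\beta(a,b)$ over the probability vectors on $\bar O_k$, and call the minimum $\sigma^2$. Then $\sigma^2\ge\eta\ln2$. The first-order condition gives $\sum_bw_b\beta(a,b)\ge\sigma^2$ for all $a\in\bar O_k$.

The variable $Z=\sum_bw_b\phi_b$ satisfies $|Z|\le1$, $\mathbb EZ=0$ and $\mathbb EZ^2=\sigma^2$. By Lemma 1(i), for $a\in\bar O_k$ and $t\in[1/4,3/4]$,

$$\mathbb E[Z\,\mathbb 1\{V_a\le t\}]\ge\frac1{16}\sum_bw_b\chi(a,b)\ge\frac{\sigma^2}{16}. \tag{7}$$

Let $\Delta_a=\sup_{t\in[0,1]}|(\hat{\mathbb E}-\mathbb E)[Z\,\mathbb 1\{V_a\le t\}]|$. We symmetrise with independent signs $\epsilon_i$ [17, Lemma 2.3.1]. Given the data, the symmetrised supremum is a maximum of partial sums taken in the order of the $V_{ia}$, so Lévy's inequality applies. For $0<\lambda\le1/2$ this gives

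$$\mathbb Ee^{\lambda n_1\Delta_a}\le2\,\mathbb Ee^{2\lambda|\sum_i\epsilon_iZ_i|}\le4\{\mathbb E\cosh(2\lambda Z)\}^{n_1}\le4e^{4\lambda^2n_1\sigma^2}.$$

With $\lambda=1/384$ we obtain $\mathbb P\{\Delta_a>\sigma^2/48\}\le4e^{-cn_1\sigma^2}$.

The Chernoff bound for variables in $[0,1]$ gives $\mathbb P\{\hat{\mathbb E}Z^2>2\sigma^2\}\le e^{-n_1\sigma^2/3}$. By Hoeffding's inequality, the $(n_1/2)$-th smallest value $m_a$ of the $V_{ia}$ lies in $[1/4,3/4]$ except with probability $2e^{-n_1/8}$.

We take a union bound over all clusters and their elements. Outside an event of probability $Cde^{-cn_1\eta}$, inequality (7) yields

$$\langle Z,y_a\rangle=2\hat{\mathbb E}[Z\,\mathbb 1\{V_a\le m_a\}]-\hat{\mathbb E}Z\ge\frac{\sigma^2}8-3\Delta_a\ge\frac{\sigma^2}{16},\qquad a\in\bar O_k,$$

where $Z$ also denotes the vector $(Z_i)_i$. Summing over an initial segment $S$ and using (6),

$$|S|\,\sigma^2/16\le\|Z\|\,\|y_S\|\le2\sigma\sqrt{|S|}.$$

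Thus $|S|\le1024/\sigma^2\le J$.

*Part (b).* Condition on the first-sample values of the variables in $\bar O_k$. This fixes the core and all the vectors $y_S$. For $a\notin\bar O_k$, the vector $y_a$ remains uniform among sign vectors with sum zero.

Such a vector is obtained by pairing the coordinates uniformly at random and then, independently for each pair, giving its two members opposite random signs. For every pairing, (6) gives

$$\sum_{\text{pairs }\{i,i'\}}(y_{S,i}-y_{S,i'})^2\le2n_1\|y_S\|^2\le4n_1|S|.$$

Hoeffding's inequality therefore bounds the conditional probability of $\langle y_S,y_a\rangle>1/2$ by $\exp\{-n_1/(32|S|)\}$. There are at most $d^2$ pairs $(S,a)$ in total. So (b) holds for all segments of size at most $J$, except with probability $d^2e^{-n_1/(32J)}$.

*Part (c).* The sets $\{i:y_{ia}=1\}$ and $\{i:\phi_{ia}=1\}$ are nested, so $n_1^{-1}\sum_i|y_{ia}-\phi_{ia}|=|\hat{\mathbb E}\phi_a|$. Hence

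$$|\hat\beta(a,b)-\beta(a,b)|\le|\hat{\mathbb E}\phi_a|+|\hat{\mathbb E}\phi_b|+|(\hat{\mathbb E}-\mathbb E)\phi_a\phi_b|.$$

By Hoeffding's inequality, this is at most $J^{-1/2}$ for all $a,b$, except with probability $6d^2e^{-n_1/(18J)}$. For a segment of size $j\le J$, (6) then gives $\chi(S,S)\ln2\le2/j+J^{-1/2}\le3j^{-1/2}$. This implies (c).

The exceptional events have total probability at most $Cd^2e^{-cn_1\eta}$, which is at most $\delta/2$ when $c_1$ is large enough. □

Next we place the rank statistic (3) between two averages of independent variables, and apply Bernstein's inequality to these.

**Proof of Proposition 2.** Write $\bar\chi=\chi(a,S)$.

*Removing the ranks.* If $B$ is binomial with parameters $(n_2,p)$, each of the two events $\pm(\sqrt{B/n_2}-\sqrt p)\ge u$ has probability at most $e^{-n_2u^2}$ [13]. We apply this to each uniform order statistic. It follows that

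$$\Big|\sqrt{\hat V_{ib}}-\sqrt{V_{ib}}\Big|\le u\quad\text{for all }i\text{ and all }b\in S\cup\{a\}, \tag{8}$$

except with probability $2n_2(j+1)e^{-n_2u^2}\le4e^{-x}n^{-3}\le4e^{-x}j^{-3}$.

For $t\in[u,1/4]$ put $t_\pm=(\sqrt t\pm u)^2$. Since $u/\sqrt t\le1/4$,

$$t_-\le t\le t_+\le2t,\qquad|t_\pm^2/t^2-1|\le15u/\sqrt t. \tag{9}$$

Define

$$W^\pm=\frac1j\sum_{b\in S}\int_u^{1/4}\mathbb 1\{V_a\vee V_b\le t_\pm\}\frac{dt}{t^2},$$

so that $0\le W^-\le W^+\le1/u$. Let $\bar W^\pm$ be their averages over the second sample. On the event (8),

$$\bar W^-\le T_u(a,S)+(1/4-u)\le\bar W^+. \tag{10}$$

*Means.* If $\bar\chi=0$, then $\mathbb P\{V_a\vee V_b\le t_+\}=t_+^2$ for $b\in S$, and (9) gives

$$\mathbb EW^+\le(1/4-u)+15u. \tag{11}$$

In general, we use Lemma 1(i) and the inequality $(1-t_-)^2t_-\ge t-2u\sqrt t-2t^2$. The integral of its right-hand side against $t^{-2}dt$ on $[u,1/4]$ is at least $\ell-\ln4-4\sqrt u-1/2\ge\ell-3$. Therefore

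$$\mathbb EW^-\ge(1/4-u)-15u+(\ell-3)\bar\chi. \tag{12}$$

*Second moments.* Let $v=\mathbb E(W^+)^2$, which also bounds $\mathbb E(W^-)^2$. With double integrals taken over $u\le s\le t\le1/4$,

$$v=\frac2{j^2}\sum_{b,b'\in S}\iint\mathbb P\{V_a\le s_+,V_b\le s_+,V_{b'}\le t_+\}\,\frac{ds\,dt}{s^2t^2}.$$

We apply Lemma 1(ii) and (9). With the first entry of the minimum, the first term of the lemma contributes at most

$$2\int_u^{1/4}(1+15us^{-1/2})\frac{ds}s\le2\ell+15.$$

With the second entry and Jensen's inequality, it contributes at most

$$16\iint\Big\{t^{-1}+\sqrt{\chi(S,S)}\,s^{-1/2}t^{-3/2}\Big\}ds\,dt\le4+32\ell\sqrt{\chi(S,S)}\le4+72\ell j^{-1/4}.$$

The last term of the lemma contributes at most $16\bar\chi\iint s^{-1}t^{-2}ds\,dt\le16\bar\chi/u$. Hence

$$v\le\ell\min\{2,72j^{-1/4}\}+15+16\bar\chi/u.$$

*Deviations.* Put $z=x+3\ln j$. The hypothesis on $u$ gives $z\le n_2u^2$ and $\ell\le\frac12\ln n\le n_2u^2/10$. Since $j^{-1/4}\ln j\le3/2$,

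$$zv\le2\ell x+216\,\ell j^{-1/4}\ln j+z(15+16\bar\chi/u)\le2\ell x+48n_2u^2+16n_2u\bar\chi .$$

By Bernstein's inequality [4, Section 2.8], each of $\bar W^+-\mathbb EW^+$ and $\mathbb EW^--\bar W^-$ is, except with probability $e^{-z}=e^{-x}j^{-3}$, at most

$$\sqrt{\frac{2zv}{n_2}}+\frac z{3n_2u}\le2\sqrt{\frac{\ell x}{n_2}}+11u+\sqrt{32u\bar\chi}\le2\sqrt{\frac{\ell x}{n_2}}+19u+\bar\chi .$$

Together with (10), (11) and (12), this proves both claims. □

To analyse the algorithm, we list the tests that a run without errors may perform. This list depends only on the first sample.

**Proof of Proposition 3.** Fix a first sample for which the conclusions of Proposition 1 hold. Let $k(a)$ be the index of the cluster containing $a$.

Call the state just before $a$ is read *correct* if $q$ is the number of clusters meeting $[\![a-1]\!]$, and if, for $k\le q$,

$$\hat O_k=\bar O_k\cap[\![a-1]\!],\qquad S_k=\bar S_k\cap[\![a-1]\!].$$

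In this state $q\le K$ and $k(a)\le q+1$. We set $S_{q+1}=\emptyset$. For each core variable $a$, we list the following events, with $q$ and the $S_k$ taken from the correct state:

- a *rejection* $\{T_{u_q}(a,S_k)\le\tau_q\}$, for each $k\le q$ with $k\ne k(a)$ and $|S_k|\ge|S_{k(a)}|$;
- an *acceptance* $\{T_{u_q}(a,S_{k(a)})>\tau_q\}$, if $k(a)\le q$.

If all the listed events occur, then the state stays correct, by induction on $a$. Indeed, by Proposition 1(b), Step 1 never selects a wrong cluster. By Definition 2, it selects $k(a)$ exactly when $a$ is not a core variable. For a core variable, the rejections exclude every wrong index examined before $k(a)$. The variable is then assigned correctly, by Step 2 if $k(a)\le q$ and by Step 3 otherwise.

It remains to bound the probability that a listed event fails. The list is determined by the first sample, and Proposition 1(a) and (c) allow us to apply Proposition 2 to each event.

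Consider the rejections with $2^r\le q<2^{r+1}$ and $|S_k|=j$. Both $k$ and $k(a)$ are at most $2^{r+1}$, and $a$ is one of the first $j+1$ elements of its core. So there are at most $4^{r+1}(j+1)\le8j4^r$ such rejections. By Proposition 2(i) with $x=x_q$, the probability that some rejection fails is at most

$$\sum_{r\ge0}\sum_{j\ge1}8j4^r\,\frac{5\delta}{240\cdot4^r(r+1)^2j^3}=\frac{40}{240}\Big(\frac{\pi^2}6\Big)^2\delta\le\frac{109}{240}\,\delta .$$

The sequences $x_q$, $x_q-\ln q$ and $u_q$ increase with $q$, and $\ell_q$ decreases. Hence (4) also holds with $K$ replaced by any $q\le K$, which means that

$$(\ell_q-4)\eta-2\sqrt{\ell_q(x_q-\ln q)/n_2}-35u_q\ge\tau_q .$$

For each $(k,j)$ there is at most one acceptance with $k(a)=k$ and $|S_k|=j$, and it has $\chi(a,S_k)\ge\eta$. We apply Proposition 2(ii) with $x=x_k-\ln k\le x_q-\ln q$. Grouping the values of $k$ dyadically, the probability that some acceptance fails is at most

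$$\sum_{k\ge1}\sum_{j\ge1}\frac{5\delta}{240\,k(1+\log_2k)^2j^3}\le\frac{5\delta}{240}\cdot\frac{\pi^2}6\sum_{j\ge1}j^{-3}\le\frac{10}{240}\,\delta .$$

These two bounds add up to less than $\delta/2$. The first sample accounts for the other $\delta/2$. □

**Proof of Theorem 1.** Put $\lambda=\ln(K/\delta)>1$ and $N=n/\lambda$. In both parts $N$ is large and $n/2\le n_2\le n$. We have $\lambda\le x_K\le C\lambda$ and $\ln n\le\lambda+\ln N$, so

$$\frac1N\le u_K^2\le C\,\frac{\lambda+\ln N}n\le C\,\frac{\ln N}N .$$

Consequently $\ell_K/\ln N\to1/2$ as $N\to\infty$, uniformly in the other parameters. For large $N$ it follows that

$$\frac{u_K}{\ell_K}\le C\rho_n(\lambda)\sqrt{\frac1{\ln N}+\frac1\lambda}. \tag{13}$$

Once $N$ exceeds a numerical constant, $\ell_K\ge8$ and the right-hand side of (4) is at most $C\rho_n(\lambda)$. Part (i) now follows from Proposition 3.

In part (ii), both $\lambda$ and $N$ tend to infinity. Moreover $\lambda\sim\ln K$, $x_K\sim2\ln K$ and $n_2\sim(1-\theta)n$. By (13), the right-hand side of (4) is equivalent to

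$$\frac{2(\sqrt2+1)\sqrt{\ln K}}{\sqrt{(1-\theta)\,n\ln(n/\ln K)/2}}=\frac{4+2\sqrt2}{\sqrt{1-\theta}}\,\rho_n(\ln K).$$

So (4) eventually holds. Finally, (5) gives $n_1\eta/\ln(d/\delta)\to\infty$, and Proposition 3 applies. □

### A.2 Lower bounds

The first term of (2) comes from hiding a random matching among $K$ variables. The second comes from a model with two clusters, in which some variables carry no trace of their cluster.

**Proof of Theorem 2(ii).** By monotonicity we may assume $A>4$. Choose $\varepsilon\in(0,1/2]$ so that

$$\mu=\frac A{2\sqrt{1-\varepsilon}}\in(2,\,2+\sqrt2).$$

Put $\eta=A\rho_n(\ln K)$. Then $\eta\to0$ and $n\eta^2\ln(1/\eta)\sim\frac12A^2\ln K$.

*One pair.* Let $Y$ be the log-likelihood ratio of $P_\eta^n$ with respect to $P_0^n$. By Lemma 2, for each $s\in(0,1)$,

$$\int e^{sY}dP_0^n=K^{\kappa(s)+o(1)},\qquad\kappa(s)=-\mu^2s(1-s)/2.$$

Let $Q_s$ be the probability measure proportional to $e^{sY}dP_0^n$. For $\alpha>0$ and small $w>0$, Markov's inequality gives

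$$Q_s\{|Y/\ln K-\kappa'(s)|>\alpha\}\le2K^{\mu^2w^2/2-w\alpha+o(1)}.$$

Thus $Y/\ln K\to\kappa'(s)=\mu^2(s-1/2)$ in $Q_s$-probability.

Take $0<s<s_*=1/2+\mu^{-2}$, and note that $s_*<1$. Then $\kappa'(s)<1$, and therefore

$$p:=P_\eta^n\{Y<\ln K\}=K^{\kappa(s)+o(1)}\int_{\{Y<\ln K\}}e^{(1-s)Y}dQ_s\ge K^{\kappa(s)+(1-s)\kappa'(s)-o(1)}=K^{-\mu^2(1-s)^2/2-o(1)}.$$

Since $\mu<2+\sqrt2$, we have $\mu(1-s_*)=\mu/2-1/\mu<\sqrt2$. Choosing $s$ close to $s_*$ shows that $Kp\to\infty$.

*The prior.* Draw a matching $\mathcal M$ of $[\![K]\!]$, not necessarily perfect, with probability proportional to $K^{-|\mathcal M|}$. Given $\mathcal M$, let each matched pair have law $P_\eta$ and each unmatched variable be unit Fréchet, all independently. Set $X_a=X_1$ for $a>K$. The resulting law belongs to $\mathcal P(d,K,\eta)$, and $\bar O$ determines $\mathcal M$.

Let $w_m$ be the prior probability that $|\mathcal M|=m$. For large $K$ and $m\le K/10$,

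$$\frac{w_{m+1}}{w_m}=\frac1{(m+1)K}\binom{K-2m}2\ge2.$$

Hence $|\mathcal M|\ge K/20$ with probability tending to one.

Let $Y_e$ be the statistic $Y$ computed from the pair $e$. The posterior probability of a matching is proportional to the product of $e^{Y_e}/K$ over its edges, and the best estimator is a posterior mode. The true matching is not a mode if one of its edges has $Y_e<\ln K$, because deleting that edge increases the posterior probability. Given $\mathcal M$, these events are independent and each has probability $p$. So every estimator succeeds with probability at most $o(1)+(1-p)^{K/20}$, which tends to zero. □

**Proof of Theorem 2(i).** By monotonicity it suffices to treat the two terms separately.

*The first term.* By part (ii) with $A=1$, there is a numerical constant $K_0$ such that $\mathcal R(n,d,K,\rho_n(\ln K))>1/4$ whenever $K\ge K_0$ and $n/\ln K\ge K_0$.

For $K<K_0$, take $\eta=(n\ln n)^{-1/2}$, which is at least $c\rho_n(\ln K)$ for large $n$. Let $(X_1,X_2)$ have law $P_0$ or $P_\eta$, with $\varepsilon=1/2$, and set $X_a=X_1$ for $a>2$. The two laws are in $\mathcal P(d,2,\eta)$ and have different partitions. By Lemma 2, the Hellinger affinity of the two samples satisfies

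$$H=\Big(\int f_\eta^{1/2}dP_0\Big)^n\to e^{-1/16}.$$

Their total variation distance is at most $\sqrt{1-H^2}$, which is below $1/2$ for large $n$. The risk therefore exceeds $1/4$.

*The second term.* Since $\rho_n(\ln K)\ge\ln(K)/n$, the first term covers $d\le3$. Let $d\ge4$ and $\eta=\ln(d)/(56n)\le1/2$.

Set $g(1)=1$, and draw labels $g(2),\dots,g(d)$ independently and uniformly from $\{1,2\}$. With independent standard exponential variables $\xi_{ia},\zeta_{i1},\zeta_{i2}$, define the common shock model [11]

$$\frac1{X_{ia}}=\frac{\xi_{ia}}{1-\eta}\wedge\frac{\zeta_{i,g(a)}}\eta .$$

Given the labels, this law is max-stable with

$$L(\mathbf z)=(1-\eta)\sum_az_a+\eta\sum_{k=1}^2\max_{a:g(a)=k}z_a ,$$

where an empty maximum is zero. Its clusters are the nonempty label classes, and $\chi(a,b)=\eta$ for distinct $a,b$ in the same class. So it belongs to $\mathcal P(d,2,\eta)$, and $\bar O$ determines $g$.

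Put $M_i=(1-\eta)(\zeta_{i1}\wedge\zeta_{i2})/\eta$. Let $B$ be the set of $a\ge2$ such that $\xi_{ia}<M_i$ for all $i$. Given all the exponential variables, the data do not depend on the labels of the elements of $B$. Hence any estimator succeeds with probability at most $\mathbb E2^{-|B|}$.

Given the $\zeta_{ik}$, the size $|B|$ is binomial with parameters $d-1$ and $p=\prod_i(1-e^{-M_i})$. The density of $M_i$ is at most $2\eta/(1-\eta)\le4\eta$, so

$$\mathbb E\ln(1/p)\le4n\eta\int_0^\infty-\ln(1-e^{-z})\,dz=\frac{2\pi^2}3\,n\eta\le\frac{\ln d}8 .$$

By Markov's inequality, $p\ge d^{-1/2}$ with probability at least $3/4$. Thus

$$\mathbb E2^{-|B|}=\mathbb E(1-p/2)^{d-1}\le\frac14+\exp\Big\{-\frac{d-1}{2\sqrt d}\Big\}\le\frac14+e^{-3/4}<\frac34 ,$$

and the risk exceeds $1/4$. □

## B Proofs of auxiliary results

### B.1 Joint tail probabilities

We use the Poisson representation of max-stable laws [15, Chapter 5]. The unit Fréchet vector $(1/h(V_a))_a$ can be realised as the componentwise maximum of a Poisson process on $[0,\infty)^d\setminus\{\mathbf 0\}$, whose intensity is the exponent measure $\Lambda$.

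**Proof of Lemma 1.** The event $V_a\le t$ occurs when the process hits the set $D_a(t)=\{\mathbf z:z_a\ge1/h(t)\}$. We have $\Lambda(D_a(t))=h(t)$ and $\Lambda(D_a(t)\cap D_b(t))=\chi(a,b)h(t)$. By inclusion,

$$\chi(a,b)\,h(s\wedge t)\le\Lambda(D_a(s)\cap D_b(t))\le\min\{h(s\wedge t),\,\chi(a,b)\,h(s\vee t)\}. \tag{14}$$

The left-hand side of (i) equals $(1-s)(1-t)\{e^{\Lambda(D_a(s)\cap D_b(t))}-1\}$. So (i) follows from (14) and $h(t)\ge t$.

For (ii), put $D=D_a(s)$, $B=D_b(s)$ and $B'=D_{b'}(t)$. If all three sets are hit, then at least one of the following occurs:

- $D\setminus(B\cup B')$, $B$ and $B'$ are all hit;
- $D\cap B$ is hit;
- $(D\cap B')\setminus B$ and $B$ are both hit.

The restrictions of the process to disjoint sets are independent, and $h(t)\le2t$ for $t\le1/2$. By (14), the three probabilities are at most $s\,\mathbb P\{B\text{ and }B'\text{ are hit}\}$, $2s\chi(a,b)$ and $2st\chi(a,b')$, respectively.

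The probability that $B$ and $B'$ are both hit is at most $s$. Distinguishing whether $B\cap B'$ is hit shows that it is also at most $st+\Lambda(B\cap B')$. Finally, (14) gives $\Lambda(B\cap B')\le2\min\{s,\chi(b,b')t\}\le2\sqrt{\chi(b,b')st}$. □

### B.2 A least favourable family

We choose the dependence so that, in the joint tail, the likelihood ratio has nearly the same shape as the score in (3).

**Proof of Lemma 2.** Constants in this proof may depend on $\varepsilon$ and $s$. For $x,y>0$, put $t=x\vee y$ and

$$r(x,y)=\frac{\mathbb 1\{x\wedge y\ge\varepsilon t\}}{2(1-\varepsilon)t},\qquad R(x,y)=\int_0^x\!\!\int_0^yr .$$

The function $R$ is homogeneous of order one and $R(1,1)=1$. We have $R\le t$ and $r\le1/t$. The integral $M=\int_0^\infty r(x,y)\,dy$ is finite and does not depend on $x$. The partial derivatives $R_x,R_y$ lie in $[0,M]$.

Let $\eta<\min\{1/M,1/4\}$, and take a Poisson process on $(0,\infty)^2$ with intensity $\eta r$. For $k=1,2$, let $E_k$ be the minimum of the $k$-th coordinates of its points and of an independent exponential variable with rate $1-\eta M$. Then

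$$\mathbb P\{E_1>x,E_2>y\}=\exp\{-x-y+\eta R(x,y)\}.$$

The law $P_\eta$ of $(1/E_1,1/E_2)$ is therefore max-stable, with unit Fréchet margins and extremal correlation $\eta$. In the coordinates $(E_1,E_2)$, differentiation gives its density with respect to $e^{-x-y}dx\,dy$:

$$f_\eta=e^{\eta R}\{(1-\eta R_x)(1-\eta R_y)+\eta r\}>0 .$$

Since $e^{\eta R}-1\le\eta te^{\eta t}$ and $rt\le1$,

$$|f_\eta-1-\eta r|\le C\eta(1+t)e^{\eta t}. \tag{15}$$

Let $\varphi(z)=1+sz-(1+z)^s$ for $z\ge-1$. Then $0\le\varphi(z)\le C\min\{|z|,z^2\}$, and $\varphi(z)\sim s(1-s)z^2/2$ as $z\to0$. Because $f_\eta$ is a density,

$$1-\int f_\eta^s\,dP_0=\iint\varphi(f_\eta-1)\,e^{-x-y}\,dx\,dy .$$

Put $l=\ln(1/\eta)$. We split this integral according to $t$, using (15) and the area element $2t\,dt$.

- On $t\le\eta$, the integrand is at most $C\eta/t$. This region contributes $O(\eta^2)$.
- On $t\ge1$, the integrand is at most $C\eta^2(1+t)^2e^{-t/2}$. This region contributes $O(\eta^2)$.
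- On $\eta\le t\le\eta l$ and on $1/l\le t\le1$, the integrand is at most $C\eta^2/t^2$. These regions contribute $O(\eta^2\ln l)$.

On the remaining region $\eta l\le t\le1/l$, both $f_\eta$ and $e^{-x-y}$ tend to one uniformly, and $(f_\eta-1)^2=\eta^2r^2+O(\eta^2/t)$. The error term integrates to $O(\eta^2)$, while

$$\iint_{\eta l\le t\le1/l}r^2\,dx\,dy=\int_{\eta l}^{1/l}\frac{2(1-\varepsilon)t}{4(1-\varepsilon)^2t^2}\,dt=\frac{l-2\ln l}{2(1-\varepsilon)} .$$

This region thus contributes $(1+o(1))\,s(1-s)\eta^2l/\{4(1-\varepsilon)\}$, which dominates the others. □
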